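# The Computational Power of One, Two and Three Noisy Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many continuous variables a dynamic Bayesian network needs in order to compute when every one of them has non-zero variance. With linear Gaussian and softmax distributions, one variable is not enough for Turing-complete computation with bounded error, however many discrete variables accompany it. Two are enough, with unit variance and no discrete memory. Real-time simulation of two-stack machines requires exactly three. The two-variable construction also shows that recurrence is undecidable for Gaussian autoregressions in the plane with finitely many logistically gated regimes.

## 1 Introduction

A dynamic Bayesian network describes a random process by repeating one finite graphical model at every time step. The standard hybrid networks have two kinds of node: continuous nodes that are linear Gaussian, and discrete nodes that depend on their continuous parents through a softmax [2]. Recurrent switching linear dynamical systems [3] are a widely used example.

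Brulé [1] showed that a limiting case of these networks simulates a Turing machine in real time. His construction keeps two stacks in two continuous variables, which must have zero variance and be read through exact step functions. He observed that it breaks down at any positive variance, and remarked on how little separates sub-Turing models from Turing-complete ones.

This paper locates that boundary for networks that are actually random. It lies between one continuous variable and two, and the boundary for real time lies between two and three.

The difficult case is two variables. Noise of fixed size can be outrun by magnifying the state at every step, but one variable must then record the magnification, which leaves room for a single stack. In real time this loss turns out to be unavoidable. The main construction recovers the second stack by spending time. It stores both stacks in the fractional parts of logarithms, and frees a register for arithmetic by hiding its contents in the integer part of the other logarithm.

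## 2 The Model and Main Results

As in [1, 4], each time slice has an input node $U_t$, hidden nodes and an output node $Y_t$, with parents in the same or the previous slice. Inputs and outputs take finitely many values. Inputs have no parents, and all probabilities are conditional on them. Slice $0$ is the prior.

Call a network *noisy* if it satisfies two conditions.

- Each continuous node is Gaussian, with **positive** variance and a mean that is affine in its continuous parents.
- Each discrete node takes finitely many values $i$, with probabilities proportional to $p_i e^{\ell_i}$. Here $p_i\ge 0$ and $\ell_i$ is affine in the continuous parents.

All coefficients may depend on the discrete parents, so arbitrary probability tables are allowed. The *dimension* $d$ is the number of continuous nodes in a slice that have children in the next slice. Write $X_t\in\mathbb R^d$ for these nodes and $q_t$ for the values of all discrete nodes. There may be any finite number of other nodes.

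The lower bounds apply to these general networks. The constructions use only *plain* networks, which have rational parameters and the form

$$
G_t^i\sim \mathrm{Bernoulli}\big(\sigma(\ell_i(X_{t-1}))\big),\qquad
X_t\sim \mathcal N\big(A_{G_t,U_t}X_{t-1}+b_{G_t,U_t},\,I\big),
$$

where $\sigma(u)=1/(1+e^{-u})$. The prior is Gaussian with covariance $I$, and $Y_t$ is a childless softmax node with every $p_i=1$. A plain network remembers nothing except $X_t$, and its transition density is everywhere positive.

A word $w\in\{0,1\}^*$ is presented as the input $w\#\#\cdots$, and outputs lie in $\{run,halt_0,halt_1\}$. A network *computes* a partial function $f$ with error $\varepsilon$ if, for each $w$, the following has probability at least $1-\varepsilon$: the first output other than $run$ is $halt_{f(w)}$, or there is no such output when $f(w)$ is undefined. Let $p(w)$ be the probability that the first such output is $halt_1$.

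A *two-stack machine* has a finite control and two binary stacks. In each step it reads an input symbol and the top of each stack (or sees that the stack is empty), pushes or pops at most one symbol on each stack, and writes an output symbol. A network simulates it *in real time* with error $\varepsilon$ if, for each input sequence, their entire output sequences agree with probability at least $1-\varepsilon$.

**Theorem 1.** *For each noisy network with $d\le1$ and rational parameters, and each $\eta>0$, some algorithm approximates $p(w)$ within $\eta$ in time $2^{2^{O(|w|)}}$. Hence there is a decidable language that no such network decides with any error $\varepsilon<1/2$.*

**Theorem 2.** *For every $\varepsilon>0$, every partial computable $f:\{0,1\}^*\rightharpoonup\{0,1\}$ is computed with error $\varepsilon$ by a plain network with $d=2$. Only the prior mean depends on $\varepsilon$.*

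**Theorem 3.** *For every $\varepsilon>0$, every two-stack machine is simulated in real time with error $\varepsilon$ by a plain network with $d=3$. Some two-stack machine is not simulated in real time, with any error $\varepsilon<1/2$, by any noisy network with $d\le2$, even with real parameters.*

**Theorem 4.** *From a Turing machine one can compute an input-free plain network with $d=2$ that has the following property, almost surely and from every starting point. If the machine halts, $X_t$ visits every nonempty open set infinitely often. Otherwise $\|X_t\|\to\infty$.*

In a successful run, the network of Theorem 2 repeats its answer forever. For $\varepsilon<1/2$ it therefore meets the criterion of [1] as well: $P(Y_t=halt_b)>1/2$ for some $t$ exactly when $f(w)=b$.

Both lower bounds use the following description of a slice. A softmax node can be sampled by adding independent Gumbel variables to the scores $\log p_i+\ell_i$ and taking the largest. Let $\zeta_t$ collect these variables and the standard Gaussians of slice $t$. Its coordinates have exponentially bounded tails. Once the discrete values are fixed, the continuous nodes form a linear Gaussian system with positive variances. This gives three facts.

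- **(F1)** Given $q_{t-1}$ and $U_t$, the value $q_t$ is determined by the signs of finitely many fixed affine functions of $(X_{t-1},\zeta_t)$, called *comparisons*. Each contains a difference of two Gumbel variables.
- **(F2)** $X_t=AX_{t-1}+B(\zeta_t)$, where the matrix $A$ and the affine map $B$ depend only on $(q_{t-1},q_t)$. For each fixed $B$, the vector $B(\zeta_t)$ is a non-degenerate Gaussian.
- **(F3)** The law of $(q_t,X_t)$ is continuous in $X_{t-1}$ in total variation. For $X_{t-1}$ in a bounded set, it is at most a constant times one fixed probability measure.

The first part of (F3) is Scheffé's lemma. For the second, use a mixture of the finitely many Gaussians in (F2) with their covariances doubled.

### 2.1 Networks with one noisy variable are not Turing-complete

Far from the origin, the discrete nodes can see only the sign of a single variable. The variable then either escapes, leaving a finite Markov chain behind, or returns to a bounded interval fairly soon. The proof of Theorem 1 makes this precise with Lyapunov functions of Lamperti's kind [5]. The case $d=0$ is included by adding an unused variable.

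**The limit chain.** Fix the input $\#$. The *type* of a state $(q,x)$ is $(q,\operatorname{sign}x)$. For fixed $\zeta$, letting $|x|\to\infty$ freezes every comparison, and so determines the next value $q'$ and the multiplier $A$. Let the next type be $(q',\operatorname{sign}Ax)$ if $A\ne0$, and a new absorbing type $\dagger$ if $A=0$. This defines a finite Markov chain, the *limit chain*.

If $|x|$ is large and $|\zeta|=O(|x|^{1/2})$, the network makes the same transition as the limit chain. Unless that transition is to $\dagger$,

$$|x'|=a|x|+b,\qquad a=|A|,\quad b=\pm B(\zeta).$$

Fix a closed communicating class other than $\{\dagger\}$. Let $\gamma$ be the stationary mean of $\log a$ on it. The Poisson equation for a finite irreducible chain gives a function $g$ with $E_i[\log a+g(i')-g(i)]=\gamma$ for every type $i$, where $i'$ is the next type. Put $\rho=e^{g(i)}|x|$ and rescale $a$ and $b$ accordingly. Then $\rho'=a\rho+b$, with $E_i\log a=\gamma$ for every $i$.

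If now $a\equiv1$, solve a second Poisson equation and add its solution to $\rho$, so that $E_i b=\beta$ is also independent of $i$. In either case $\rho$ and $|x|$ are comparable when large.

**Drift.** Group the steps into blocks whose length is the size of the class. Call a block *regular* if all its noise coordinates are at most $\rho^{1/2}$ in absolute value, with $\rho$ taken at its start. The probability of an irregular block decays faster than any power of $\rho$.

For large $\rho$, a regular block follows the limit chain and again acts as $\rho'=a\rho+b$. Here $a$ takes finitely many positive values, while $b$ has exponential tails and, by (F2), no atoms. If $\gamma=0$ and $a\not\equiv1$, then $\log a$ has positive variance over a block from every starting type. Indeed, it is a sum of martingale differences, and any transition of the class can occur within the block.

Taylor expansion gives the following bounds for large $\rho$, with $c>0$. In the first row, $\delta\in(0,1)$ is small enough that $E_i a^{-\delta}<1$ for all $i$.

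| Case | $V(\rho)$ | Upper bound on the mean change of $V$ |
|---|---|---|
| $\gamma>0$ | $\rho^{-\delta}$ | $-c\rho^{-\delta}$ |
| $a\equiv1,\ \beta>0$ | $\rho^{-1/2}$ | $-c\rho^{-3/2}$ |
| $a\not\equiv1,\ \gamma\le0$ | $(\log\rho)^{1/2}$ | $-c(\log\rho)^{-3/2}$ |
| $a\equiv1,\ \beta\le0$ | $\rho^{1/2}$ | $-c\rho^{-3/2}$ |

Take $r$ so large that, for $\rho>r$, a block is irregular with probability at most $\rho^{-4}$ and

$$E[V(\rho');\ \text{regular}]\le V(\rho)-\rho^{-2}.$$

Stop after the first block, numbered $\tau$, that is irregular or ends with $\rho\le r$. Set $V=0$ if it is irregular. Then $V$ is a nonnegative supermartingale, and

$$E\sum_{k<\tau}\rho_k^{-2}\le V(\rho_0).\tag{1}$$

In the first two cases, call the class *escaping*. An irregular stop has probability at most $V(\rho_0)$, by (1). A regular stop has probability at most $V(\rho_0)/V(r)$. So, with probability tending to one as $\rho_0\to\infty$, the network follows the limit chain forever.

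In the last two cases, apply (1) at the first block that starts in $[2^k,2^{k+1})$. The expected number of blocks starting in this interval is at most $4^{k+1}V(2^{k+1})=O(2^{5k/2})$. Multiplying by $2^{-4k}$ and summing shows that an irregular stop has probability $O(r^{-3/2})$, uniformly in $\rho_0$. Choose $r$ to make this less than $\eta$.

By the maximal inequality and (1), both $\sup_k V(\rho_k)$ and $\sum_{k<\tau}\rho_k^{-2}$ are at most $V(\rho_0)/\eta$, except with probability $2\eta$. The first bound keeps $\rho_k$ below a power of $\rho_0$ depending on $\eta$. The second then does the same for $\tau$.

**The algorithm.** Let $\mathcal T$ consist of the states with $|x|\le R$ and the states whose type is in an escaping class. Choose $m$ so that the limit chain enters a closed class within $m$ steps with probability at least $1-\eta$.

If $R$ is large, then with probability $1-O(\eta)$ the network follows these $m$ steps for as long as $|x|>R$, and a transition to $\dagger$ lands in $[-R,R]$. Consequently, from any state outside $\mathcal T$, the network reaches $\mathcal T$ within $|x|^C$ steps with probability $1-O(\eta)$. Here $C$ depends on $\eta$, while the constant in $O(\eta)$ is absolute.

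Let $h(q,x)$ be the probability that the first future output other than $run$ is $halt_1$. It is continuous in $x$ by (F3). For escaping types and $|x|>R$, with $R$ large, it is within $\eta$ of the corresponding probability for the limit chain. Thus $h$ is within $2\eta$ on $\mathcal T$ of a step function $\tilde h$ with finitely many rational values and breakpoints. Build $\tilde h$ and the constants into the algorithm.

After a word of length $n$ has been read, $E|X_n|\le 2^{O(n)}$. Simulate the network for $T=2^{O(n)}$ steps and score the run as follows.

- If it first gives an output $halt_b$, score $b$.
- If it first lies in $\mathcal T$ at a time $t\ge n$, score $\tilde h(q_t,X_t)$.
- If neither happens, score $0$.

By the strong Markov property, the expected score is $p(w)+O(\eta)$.

Rounding errors grow by at most a constant factor per step. By (F1) and (F2), any one comparison, or any test of $X_t$ against a breakpoint, is within $u$ of a tie with probability $O(u)$. So $O(T)$ bits of precision change the score with probability at most $\eta$. Enumerating the random bits takes time $2^{\mathrm{poly}(T)}$.

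Rescaling $\eta$ proves the first claim of Theorem 1. The second follows from the time hierarchy theorem. ∎

### 2.2 A network with a continuous finite control

It is convenient to write programs with a finite control, and then to store the control in the direction of $X_t$. For registers $r\in\mathbb R^d$, with $d\in\{2,3\}$, define

$$s(r)=r_1+\dots+r_d,\qquad \Phi_q r=\big(s(r),\ r_1+10q\,s(r),\ r_2\big).$$

The last coordinate is omitted when $d=2$. Each $\Phi_q$ is invertible.

A *program* has control states $1,\dots,Q$. Each state makes finitely many rational affine tests "$\ell(r)>0$". A test succeeds if $\ell(r)$ plus a fresh standard logistic variable is positive. A table maps the state, the test results and the input to a new state $q'$, an output, and a rational affine update $\bar r=Ar+b$. The registers become

$$\bar r+\Phi_{q'}^{-1}\xi,\qquad \xi\sim\mathcal N(0,I).$$

A table entry may instead request a *reset*, which ends the run. Initialization counts as a step with $\bar r=r_0$. The *margin* of a step is $\mu=2s(\bar r)-|\bar r_1|$, and the *risk* of a sequence of steps is $\sum e^{-\mu}$.

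**Lemma 1.** *Each program can be coupled with a plain network so that $X_t=\Phi_q r$, for the current control state $q$ and registers $r$, until the network resets or misreads $q$. A reset draws $X_t$ from $\mathcal N(0,I)$. Given the past and the test results, a step of margin $\mu$ satisfies:*

*(a) an unrequested reset, a wrong output or a misreading of the new state has probability at most $Ce^{-\mu}$;*

*(b) a misreading of the new state is at most $C$ times as likely as a reset.*

*Neither $C$ nor the transition model depends on $r_0$.*

*Proof.* Use three groups of logistic gates, all children of $X=X_{t-1}$.

The first group has arguments $X^{(2)}-(10i+5)X^{(1)}$ for $1\le i<Q$. The control state is read as one plus the number of these gates that are on. The second group has an argument $\ell(\Phi_q^{-1}X)$ for each test of each state. These two groups and the input select a table entry.

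The third group has two *guards* for each entry, with arguments $2s(\bar r)\pm\bar r_1$, where $\bar r=A\Phi_q^{-1}X+b$. The mean of $X_t$ is $\Phi_{q'}\bar r$ if both guards of the selected entry are on. It is $0$ otherwise, or if a reset is requested. The output node gives score $2s(\bar r)$ to the selected output and $0$ to the others.

The guards cause a reset with probability between $\sigma(-\mu)$ and $2\sigma(-\mu)$. The output is wrong with probability $O(e^{-\mu})$.

If $\mu>0$, then $s(\bar r)>0$. At the point $\Phi_{q'}\bar r$, each argument in the first group equals $\bar r_1+(10(q'-i)-5)s(\bar r)$. This has the right sign and absolute value at least $\mu$. The noise adds a Gaussian of fixed variance, which has a finite exponential moment. So, for every $\mu$, a misreading has probability at most $\min(1,Ce^{-\mu})\le2C\sigma(-\mu)$, where $C\ge1$. ∎

Apply (a) to the steps at which the accumulated risk is at most $\delta$. This gives

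$$P(\text{the network deviates from the program})\le P(\text{risk}>\delta)+C\delta.\tag{2}$$

It therefore suffices to write correct programs of small risk. From here on, constants may depend on the program, but not on its input or initial registers.

Programs are analyzed in *stages*, each with a *size* $M$ that is known when the stage begins. A stage is *quiet* if, until it ends or has run for $10M$ steps, every logistic variable and every sum of consecutive vectors $\xi$ has norm at most $M^{2/3}$. A union bound shows that this fails with probability $O(M^2e^{-cM^{1/3}})$, which is less than $1/M$ for large $M$. Within a loop the control state is constant, so sums of consecutive register errors are then $O(M^{2/3})$ as well.

**Stacks.** The code of Siegelmann and Sontag [6] assigns to a stack $\omega$, with top $\omega_1$, the number $c(\omega)=\sum_i(2\omega_i+1)4^{-i}$. Say that $z$ *represents* $\omega$ with *tail* $\tau$ if

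$$z=c(\omega)+4^{-|\omega|}\tau,\qquad|\tau|\le1/16.$$

Then $z$ lies in $[-\frac1{16},\frac1{16}]$, $[\frac{15}{64},\frac12]$ or $[\frac{47}{64},1]$, according as the stack is empty, has top $0$ or has top $1$. The thresholds $1/8$ and $5/8$ separate these intervals, with a gap of at least $1/16$.

Pushing and popping $b$ are the maps $z\mapsto(z+2b+1)/4$ and $z\mapsto4z-2b-1$. They preserve the tail. An error $e$ in $z$ changes the tail by $4^{|\omega|}e$.

Fix $\Lambda=4^6$, and let $N_0$ be a large power of $4$. The next lemma makes errors summable by letting a resource grow, as is done for stochastic chemical reactions in [7].

**Lemma 2.** *A machine with $k\in\{1,2\}$ stacks is simulated step for step by a program with registers $(Sz_1,\dots,Sz_k,S)$. With probability $1-O(1/N_0)$, the risk is $O(1/N_0)$ and the following hold at every time $t$: $S=N_0\Lambda^t(1+O(N_0^{-1/3}))$, and $z_i$ represents stack $i$ with tail $O(N_0^{-1/3})$.*

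*Proof.* Start from $(0,\dots,0,N_0)$. The tests $Sz_i-\theta S>0$ for $\theta\in\{1/8,5/8\}$ are linear in the registers, and so are pushing and popping. Compose each update with multiplication by $\Lambda$.

Treat step $t$ as a stage of size $N_t=N_0\Lambda^t$. All stages are quiet with probability $1-O(1/N_0)$. By induction, every test is then correct, the margin is at least $N_t/2$, and step $t$ adds an error $O(N_t^{-1/3})$ to $S/N_t$ and to each $z_i$. The stacks have height at most $t$. So the tails move by a total of $O(\sum_t4^tN_t^{-1/3})=O(N_0^{-1/3})$. ∎

### 2.3 A Turing-complete network with two noisy variables

The main step is to square one register, or take its square root, without losing the other. Either operation needs both registers as workspace. The routine below moves numbers with counting loops, as in Minsky's machines [8]. Its counts are not exact, but one counting error contributes only a power of two, and the others are relatively small.

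**Lemma 3.** *For $p\in\{2,1/2\}$ there is a two-register routine with the following property. Start it at $(x,y)$, with $y=M$ large and $1/2\le x/y\le2$. With probability $1-O(1/M)$, it takes $2^{O(M)}$ steps, has risk $O(1/M)$, and ends at $(x',y')$, where for some integer $j$*

$$x'=2^jx^p\big(1+O(M^{-1/3})\big),\qquad y'=y\big(1+O(M^{-1/3})\big),\qquad 0.7<x'/y'<1.6 .$$

*Proof.* There are three stages, each of size at least $M$. Assume that all are quiet. In each, $D$ denotes the size raised to the power $2/3$, and $(x_k,y_k)$ denotes the registers after $k$ iterations. Leaving a loop takes one step with the identity update. Note that the margin at a point $(x,y)$ with $x\ge0$ is $x+2y$.

*Stage 1: pack (size $M$).*

$$\textbf{while } y>0:\quad (x,y)\leftarrow(4x,\ y-1).$$

Here $x_k=4^k(x+O(D))$ and $y_k=M-k+O(D)$. The loop ends after $n=M+O(D)$ iterations, with the first register holding

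$$J=4^nx\big(1+O(M^{-1/3})\big).$$

All margins are at least $M/4$. The second register is now free.

*Stage 2 for $p=2$: square (size $J$).*

$$(x,y)\leftarrow(0,x);\qquad\textbf{while } y>0:\quad(x,y)\leftarrow(x+2y,\ y-1).$$

Here $y_k=J-k+O(D)$ and $x_k=k(2J-k)+O((k+1)D)$. The loop ends at $k=J+O(D)$, with the first register holding $W=J^2(1+O(J^{-1/3}))$. For $k\ge1$ we have $x_k\ge J/2$ and $y_k\ge-O(D)$, so all margins are at least $J/4$.

*Stage 2 for $p=1/2$: square root (size $\sqrt J$).*

$$(x,y)\leftarrow(x,0);\qquad\textbf{while } x>4y:\quad(x,y)\leftarrow(x-2y,\ y+1).$$

For $k\le2\sqrt J$ we have $y_k=k+O(D)$, and both $x_k$ and $x_k-4y_k$ equal $J-k^2+O(D\sqrt J)$. The loop ends at $k=\sqrt J+O(D)$, with the second register holding $W=\sqrt J(1+O(J^{-1/6}))$.

For $k\le\sqrt J/2$ we have $x_k\ge J/2$. For later $k$ we have $y_k\ge\sqrt J/3$, and the success of the preceding test gives $x_k\ge2y_{k-1}-O(D)>0$. So all margins are at least $\sqrt J/4$.

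In both cases,

$$W=2^{2pn}x^p\big(1+O(M^{-1/3})\big),\tag{3}$$

and $2pn$ is an integer, whatever value the noise gave to $n$.

*Stage 3: unpack (size $M$).*

$$(x,y)\leftarrow(W,0);\qquad\textbf{while } x>\tfrac32y:\quad(x,y)\leftarrow\Big(\frac x2,\ y+\frac1{2p}\Big).$$

Here $x_k=2^{-k}W+O(D)$ and $y_k=k/(2p)+O(D)$. By (3), $\log_2W=2pM+O(D)$.

For $k\le5M$, the loop cannot end while $2^{-k}W>10M$, and it has ended by the time $2^{-k}W\le1$. Hence it ends at $k=\log_2W+O(\log M)=2pM+O(D)$. This gives $y'=M+O(D)$. The last two tests give

$$\tfrac34y'-O(D)\le x'\le\tfrac32y'+O(D).$$

In particular $x'=2^{-k}W(1+O(M^{-1/3}))$, which with (3) is the required formula. Throughout the stage $x_k\ge M/2$ and $y_k\ge-O(D)$, so all margins are at least $M/4$.

Each stage of size $M'$ has thus taken at most $10M'$ steps, with risk at most $10M'e^{-M'/4}$. ∎

**Arithmetic in the exponents.** Let $\lambda=1+10^{-5}$. Consider registers of the form

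$$(x,y)=(N\lambda^{z_1},\,N\lambda^{z_2}),\qquad N\text{ a large power of }4,\quad|z_i|\le2^{11}.\tag{4}$$

Multiplying $x$ by $\lambda^{\pm1}$ adds $\pm1$ to $z_1$. Exchanging the registers exchanges $z_1$ and $z_2$. Multiplying both by $\Lambda$ replaces $N$ by $\Lambda N$. Treat each such step as a stage of size $N$.

Lemma 3 doubles or halves $z_1$ and preserves $N$ and $z_2$, provided $|pz_1|\le2^{11}$. Indeed, $N^p$ is a power of two, so $x'=2^{j'}N\lambda^{pz_1}(1+O(N^{-1/3}))$ for an integer $j'$. Since $\lambda^{2^{12}}<1.05$, the bounds on $x'/y'$ force $j'=0$.

Pushes and pops are compositions of these operations. Comparisons are also available. Suppose that $|z_1|,|z_2|\le1$, and let $\theta$ be a multiple of $1/256$ with $|\theta|\le5/8$. Replace $z_1$ by $2^{10}z_1-2^{10}\theta$, test $x>y$, and undo the replacement. If $|z_1-\theta|\ge1/256$, the magnified exponent has absolute value at least $4-o(1)$. Then $|x-y|\ge cN$, and the test gives the sign of $z_1-\theta$.

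One step of a two-stack machine can therefore be carried out on $(z_1,z_2)$. With probability $1-O(1/N)$, it has risk $O(1/N)$ and adds errors $O(N^{-1/3})$ to the exponents. End every machine step by multiplying $N$ by $\Lambda$.

Start at $N=N_*$ with empty stacks whose tails are at most $3/64$ in absolute value. After $j$ machine steps the stacks have height at most $j$. So the total error added to the tails is

$$\mathcal E=O\Big(\sum_j4^j(N_*\Lambda^j)^{-1/3}\Big)=O(N_*^{-1/3}).\tag{5}$$

For large $N_*$ this is less than $1/64$. By induction the simulation is correct forever, with risk $O(1/N_*)$, except with probability $O(1/N_*)$.

**Reading a tail.** The input arrives too quickly for this slow machine, so it will be delivered in the tails. Give the machine one more instruction, used only on an empty stack, where $z=\tau$.

Compare $\tau$ with $\pm5/256$. Put $e=1$ if it is reported above $5/256$. Otherwise put $e=-1$ if it is reported below $-5/256$, and $e=0$ if not. Return $e$ and set

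$$\tau\leftarrow2\tau-\tfrac5{64}e .$$

If $e=1$ then $4/256\le\tau\le16/256$, and symmetrically for $e=-1$. If $e=0$ then $|\tau|\le6/256$. In all cases the new tail is at most $3/64$ in absolute value, so the induction above still applies. Unwinding the recursion, the first $k$ digits satisfy

$$\Big|\tau_{\text{initial}}-\tfrac5{64}\sum_{i\le k}e_i2^{-i}\Big|\le2^{-k}+\mathcal E.\tag{6}$$

A two-stack machine can keep a Turing tape on its stacks, and can empty either stack by moving its contents to the other. It can therefore run any algorithm while requesting digits of either tail.

**Proof of Theorem 2.** First use Lemma 2, with one stack, to push the $n$ bits of $w$. The registers are $(Sz,S)$, where $z=c(w^R)+4^{-n}O(N_0^{-1/3})$ and $w^R$ is the reversed word.

At the first $\#$, set $(x,y)\leftarrow(y+\kappa x,\,y)$ with $\kappa=10^{-7}$. This is a stage of size $N_*=N_0\Lambda^n$. The registers now have the form (4), with $N=N_*$ and exponents $\tau_1,\tau_2$ satisfying

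$$|\tau_i|\le\tfrac1{32},\qquad\frac{\lambda^{\tau_1-\tau_2}-1}{\kappa}=z+O(N_*^{-1/3}).$$

Regard these exponents as the tails of two empty stacks, and start the slow machine. By (5) and (6), for large $N_0$, it can compute from $k$ digits of each tail a rational number within

$$C_02^{-k}+4^{-n}/100$$

of $c(w^R)$. Here $C_0$ depends only on $\kappa$ and $\lambda$.

Suppose that the machine already knows the top $i\le n$ symbols of $w^R$. It chooses $k$ with $C_02^{-k}\le4^{-i}/100$ and applies the $i$ corresponding pop maps to its approximation. The result is within $1/50$ of the code of the remaining stack. This reveals the next symbol, or shows that none is left.

The machine thus recovers $w$ and runs an algorithm for $f$. The program outputs $run$ meanwhile. If the algorithm returns $b$, the program outputs $halt_b$ forever, multiplying both registers by $\Lambda$ at each step.

Uniformly in $w$, the program is correct and has risk $O(1/N_0)$ with probability $1-O(1/N_0)$. It does not depend on $N_0$. Apply Lemma 1 and (2), and choose $N_0$ last. ∎

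### 2.4 Real-time simulation requires three noisy variables

The first half of Theorem 3 follows from Lemmas 1 and 2 and inequality (2).

For the second half, the idea is that finitely many lines in the plane do not cross far from the origin. A two-variable network therefore cannot read one stack without revealing the top of the other. Adding up this redundancy over many time scales gives a contradiction, in the manner of the overlap arguments of [9, 10].

Consider a machine with four input symbols.

- The symbols $0$ and $1$ are pushed on the first stack.
- The symbol $\rightarrow$ pops a bit from the first stack, outputs it, and pushes it on the second.
- The symbol $\leftarrow$ pops a bit from the second stack and outputs it.

All other outputs are $0$, and popping an empty stack does nothing. Suppose that a noisy network with $d=2$ simulates this machine with error $\varepsilon<1/2$. Smaller dimensions are covered by adding unused variables. Choose $\eta>0$ with $\alpha=1-2\varepsilon-3\eta>0$.

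Load $n$ uniformly random bits, to be popped in the order $\omega_1,\dots,\omega_n$. Call the end of loading time $0$, and then give the input $\rightarrow$ for $n$ steps. Let $\zeta$ be all the noise, including that of the prior. It is independent of $\omega$.

Let the *record* $R_t$ consist of $\omega_t$, the value $q_{t-1}$, a closed quadrant containing $X_{t-1}$, and the signs $-,0,+$ of the comparisons at step $t$. Records lie in a finite alphabet $\Sigma$ that does not depend on $n$.

**Lemma 4.** *There is an integer $\Gamma\ge1$ with the following property. Let $j\ge1$, $L=\Gamma j$ and $t\ge L$, and let $n-t$ be sufficiently large in terms of $j$. Then some function of $\zeta$ and $F=R_{t+1:t+L}$ equals $\omega_{t-j+1:t}$ with probability at least $\alpha$.*

*Proof.* Consider a second run, with the same noise, that receives $\leftarrow$ at times $t+1,\dots,t+j$. Both runs are correct with probability at least $1-2\varepsilon$. In that case the second run outputs $\omega_t,\dots,\omega_{t-j+1}$, so it suffices to predict its outputs.

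Fix $\zeta$. By (F1) and (F2), along any sequence of discrete states, each later comparison is an affine function of $X_t$. Let $\mathcal F$ be the finite family of these functions for $L$ inputs $\rightarrow$. Let $\mathcal G$ be the family for $j$ inputs $\leftarrow$. Then $|\mathcal G|\le K^j$, where $K$ depends only on the network.

The nonconstant functions in these families vanish on lines. Choose $r$ so that, with probability at least $1-\eta$, all crossings of distinct lines lie in the ball $\|X\|_1\le r$. The noise is identically distributed over time, so $r$ need not depend on $t$ or $n$.

*A correct run is outside the ball.* By (F3), whenever $\|X_t\|_1\le r$, the next state has law at most $C_r\nu$ for a fixed probability measure $\nu$. A network started from $\nu$ outputs the independent string $\omega_{t+2:n}$ with probability at most $2^{-(n-t-1)}$. So the probability that the first run is correct and $\|X_t\|_1\le r$ is at most $C_r2^{-(n-t-1)}$. This is less than $\eta$ when $n-t$ is large.

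*Few cells are cut.* Define the *cell* of $F$ to be the set of points, in the recorded quadrant of $X_t$ and outside the ball, that produce the recorded signs from the recorded $q_t$. The part of a quadrant outside an $\ell_1$ ball is convex, so the cell is convex. Call it *cut* if it meets a line of $\mathcal G$.

Suppose that all crossings lie in the ball. A line of $\mathcal G$ meets the outer part of a quadrant in a convex set, on which every function of $\mathcal F$ has constant sign. Given $q_t$, this set therefore determines the next $L$ outputs of the first run.

So the cut cells account for at most $4QK^j$ output strings, where $Q$ is the number of discrete states. This set of strings depends only on $\zeta$. It contains $\omega_{t+1:t+L}$ with probability at most $4QK^j2^{-L}$. For a suitable $\Gamma$, this is at most $\eta$ for all $j\ge1$.

With probability at least $\alpha$, then, both runs are correct and $X_t$ lies in an uncut cell. Every function of $\mathcal G$ has constant sign on such a cell. Hence $F$ and $\zeta$ determine the outputs of the second run. ∎

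**Completion of the proof of Theorem 3.** Measure entropy in bits. Fano's inequality gives $I(\omega_{t-j+1:t};F\mid\zeta)\ge\alpha j-1$. These $j$ bits are part of $R_{t-L+1:t}$. So, for $j\ge2/\alpha$,

$$H(R_{t-L+1:t+L}\mid\zeta)\le H(R_{t-L+1:t}\mid\zeta)+H(R_{t+1:t+L}\mid\zeta)-\frac{\alpha L}{2\Gamma}.\tag{7}$$

Put $L_k=2^k\Gamma\lceil2/\alpha\rceil$. Fix an integer $m>4\Gamma\log_2|\Sigma|/\alpha$. Take $n$ large enough for Lemma 4 to apply to all $L_k$ with $k<m$ and all $t$ with $L_k\le t\le L_m$.

Split $R_{1:L_m}$ into consecutive blocks of length $L_k$, and let $e_k$ be their average entropy per symbol, given $\zeta$. Then $e_0\le\log_2|\Sigma|$, and (7) gives $e_{k+1}\le e_k-\alpha/(4\Gamma)$. Hence $e_m<0$, a contradiction. ∎

Allowing a fixed number of slices per machine step does not help. Merging those slices into one gives a noisy network of the same dimension.

### 2.5 Long-run inference in two-variable networks

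Apply Theorem 2 to a universal function. For each $\eta<1/2$, this gives one fixed two-variable network for which no algorithm approximates $p(w)$ within $\eta$. Theorem 4 goes further, since it concerns every starting point, including those that encode no computation.

**Proof of Theorem 4.** Replace the given machine by an input-free two-stack machine $\mathcal M$, started on empty stacks, that halts exactly when it does. Apply Lemma 1 to a program that repeats the following *round*.

1. Test $y>0$, and reset if the test fails. Set $(x,y)\leftarrow(y,y)$ and run Lemma 3 with $p=1/2$. Test $\lambda^{-1}y<x<\lambda y$, and reset if either test fails.
2. Run the routines that halve $z_1$ and $z_2$, eight times each.
3. Simulate $\mathcal M$ from its initial state, as in Section 2.3. Reset if it halts. After each machine step, toss a fair coin and begin a new round on heads.

The coin is the test with $\ell=0$.

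*Suppose that $\mathcal M$ does not halt.* Start at $(N_0,N_0)$, and suppose that all stages are quiet. Each round begins with $y=N\lambda^z$ and $|z|\le1$. Item 1 produces exponents $z/2+o(1)$ and $z+o(1)$, so its tests succeed. Item 2 turns these into empty stacks with tails below $1/64$.

Every round multiplies $N$ by $\Lambda$ at least once, so the estimates of Section 2.3 apply. For large $N_0$, with positive probability, the network follows the program forever and $\|X_t\|\to\infty$.

Let $u(X)$ be the probability of this divergence from the point $X$. It is continuous by (F3), and positive everywhere because the transition density is positive. By Lévy's zero-one law, $u(X_t)\to0$ almost surely on the event that the chain does not diverge. But on that event the chain returns infinitely often to a compact set, where $u$ is bounded below. So $u\equiv1$.

*Suppose that $\mathcal M$ halts after $T$ steps.* The first claim is that the program resets almost surely, from any control state and any registers.

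In each loop of Lemma 3, the tested function would tend to $-\infty$ if the loop ran forever, by the strong law of large numbers. So every loop ends almost surely. Because of the coin, so does every round. It remains to bound below the probability that a round resets.

Fix a large $R$. A round that begins with $y\le R$ resets at once with probability at least $\sigma(-R)$.

Suppose instead that $y>R$ and that the stages are quiet. After the square root, $x=2^jy^{1/2}(1+o(1))$ for an integer $j$, where $o(1)$ refers to $R\to\infty$. If the tests cause no reset, then $y/x=\lambda^v$ with $|v|\le1+o(1)$. Solving these two relations gives

$$x=4^j\lambda^{v+o(1)},\qquad y=4^j\lambda^{2v+o(1)}.$$

Thus any registers that pass the tests have the form (4). Item 2 turns them into empty stacks. Unless the coin intervenes, $\mathcal M$ is then simulated until it halts. The round therefore resets with probability at least $2^{-T}-O(1/R)$, which is positive for large $R$. This proves the claim.

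Now start the network at any point. Its first step reads some control state $q$. From then on it follows the program started in state $q$ with registers $\Phi_q^{-1}X_0$, until a reset or a misreading. By the claim, one of these occurs almost surely.

Summing Lemma 1(b) over the steps shows that a misreading comes first with at most $C$ times the probability that a reset does. So, from every point, a reset occurs with probability at least $1/(1+C)$. Hence there are infinitely many resets almost surely. Each draws a fresh standard Gaussian point, so every nonempty open set is visited infinitely often. ∎

## 3 Discussion

For bounded-error computation with non-degenerate Gaussian variables, the results give three levels:

1. One variable: weaker than a Turing machine.
2. Two variables: Turing-complete, but unable to run two stacks in real time.
3. Three variables: Turing-complete in real time.

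Without noise, two variables already suffice in real time, both for Bayesian networks [1] and for piecewise affine maps [11, 12]. Noise therefore leaves two variables universal and costs exactly one more for real time. Recent small-width constructions for recurrent neural networks [13] also rely on exact encodings. Theorem 1 uses the noise, and says nothing about noise-free maps of the line.

The classical results on analog noise point the other way. Noisy neural networks with bounded states recognize only regular languages [14], and under Gaussian noise only definite ones [15]. Regularity holds whenever the transition kernels are uniformly dominated by one measure [16]. By (F3), the networks here are dominated on every bounded set, so their power depends on an unbounded range of values.

Analytic maps on unbounded domains can tolerate small bounded errors even in one dimension [17], by rounding toward the integers with periodic functions. Theorem 1 shows that finitely many noisy linear regimes cannot imitate this. Approximate reachability is also undecidable for stochastic hybrid systems with random delays and exact guards [18]. In Theorem 2, by contrast, every coordinate is perturbed at every step and no guard is exact.

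Stability is undecidable for noise-free piecewise affine maps of the plane [19]. For noisy threshold autoregressions, exact ergodicity conditions are known in order one [20], while the stable regions are already complicated in order two [21]. Theorem 4 shows that, for logistically gated regimes in the plane, no computable criterion for recurrence exists, although the transition density is analytic and positive.

Two limitations should be noted. The lower bounds assume an error bounded away from $1/2$, and do not cover the bare threshold of [1]. Also, the two-variable simulation has a doubly exponential slowdown, whereas Theorem 3 excludes only a fixed number of slices per step. It would be interesting to know whether two noisy variables can simulate a Turing machine in polynomial time.
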